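\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Od}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\WW}{\mathrm{W}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\RR}{\mathrm{R}}
\newcommand{\nn}{\mathrm{n}}
\newcommand{\ra}{\mathrm{a}}
\newcommand{\rb}{\mathrm{b}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Uad}{\mathcal{U}_{\mathrm{adm}}}
\newcommand{\Kad}{\mathfrak{K}_{\mathrm{adm}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
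\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Identifiability of an obstacle and its wavenumber for the Helmholtz equation: a short proof by exterior dipoles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof that the Robin-to-Dirichlet operator of the Helmholtz equation determines a penetrable Lipschitz obstacle and its wavenumber, a result stated in dimension three by Bonnafont, Caubet, Grima and Tridon. The response to dipoles placed outside the domain is an analytic function of their position, and it extends to the complement of the obstacle. The obstacle is read from the set where this function blows up, and the wavenumber from the leading coefficient. The proof needs neither complex geometrical optics solutions nor Runge approximation, and it is the same in dimensions two and three. Its only elliptic estimate also yields the derivatives of the Kohn--Vogelius functional, with no material derivative.
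\end{abstract}

\section{Introduction}

\subsection{Motivations}

Before one tries to reconstruct a scatterer from measured waves, it is natural to ask whether the measurements determine it. Bonnafont, Caubet, Grima and Tridon~\cite{BCGT} consider a homogeneous penetrable obstacle in an absorbing medium. Their identifiability result \cite[Proposition~2.3]{BCGT} says that, in dimension three, the Robin-to-Dirichlet operator determines both the shape and the wavenumber. They then differentiate a Kohn--Vogelius functional with respect to these two unknowns. Our aim is to prove the identifiability result with as few tools as possible. The derivatives come as a by-product.

\medskip

The proof in~\cite{BCGT} follows Sylvester and Uhlmann~\cite{SU}. Its difficult step is the existence of complex geometrical optics solutions with a decaying remainder, for which it refers to H\"ahner's periodic construction~\cite{Hahner}. This method recovers general potentials, but it requires three dimensions. In the plane, general potentials call for the more delicate method of Bukhgeim~\cite{Bukhgeim}; see~\cite{BIY} for discontinuous ones.

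\medskip

A second line of work, started by Isakov~\cite{Isakov} and simplified by Kirsch and Kress~\cite{KK}, detects an interface by moving the pole of a singular solution towards it. For a jump of the wavenumber, the suitable singular solutions are dipoles. They are used in Ikehata's probe method~\cite{Ikehata98,Ikehata26}, in Potthast's singular sources method~\cite{Potthast}, and in the uniqueness proofs of~\cite{YZZ,LHXZ}. A dipole close to the obstacle is not among the available incident fields, so a separate step must connect it with the data. In the probe method, this step is Runge approximation along a needle. Yang, Zhang and Zhang~\cite{YZZ} also solve an auxiliary interior transmission problem.

\medskip

Our proof belongs to this second line, and Ikehata's work is the closest to it. The function $I$ below is the analogue, for complex wavenumbers and a Robin condition, of his indicator function. The ideas of locating the obstacle by its blow-up and of finding the contrast from its leading term are his; see \cite[Theorem~1.1 and Remark~1.1]{Ikehata26}. He also shows, through a separately harmonic function of two points, that probing near one boundary point determines the indicator everywhere \cite[Theorem~2.1]{Ikehata26}. The $\LL^{6/5}$ bound that we use for the field scattered by a dipole has a counterpart in \cite[Theorem~2.7]{YZZ}.

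\medskip

The simplification is that we compare $I$ with the data only when the pole is \emph{outside} the domain. There the dipole is itself an admissible incident field, and $I$ is given exactly by $d$ measurements. Since $I$ is visibly analytic, the identity theorem does the rest. No approximating sequence is built, no Cauchy problem is considered, and no integral equation is solved. Besides the identity theorem, we use only Green's formula, the Lax--Milgram lemma, the embedding $\HH^1\subset\LL^6$ and Fatou's lemma. Unlike the method of~\cite{SU}, the argument relies on the jump of the coefficient and does not recover general potentials.

\medskip

Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. The proof of identifiability is entirely contained in Subsections~\ref{sub:wp} and~\ref{sub:uniq}.

\subsection{Notations and setting of the inverse problem}

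\paragraph{Notations.}
Let $\D\subset\bR^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $\Gamma_{\rm m}\subset\partial\D$ be the part of the boundary that carries the sensors. The background wavenumber $k_2$ is known, and $\im k_2>0$. As in~\cite{BCGT}, the admissible shapes and wavenumbers are
\begin{align*}
\Uad&=\{\Od\subset\D\;;\ \Od\text{ is closed in }\bR^d,\ \Od\text{ has Lipschitz boundary},\ \D\setminus\Od\text{ is connected}\},\\
\Kad&=\{k_1\in\bC\;;\ \re k_1\re k_2>0,\ \im k_1>0\}.
\end{align*}
Lipschitz boundary has its usual meaning: near each boundary point, $\Od$ is the region on one side of a Lipschitz graph. With a pair $(\Od,k_1)$ we associate the contrast $c$ and the coefficient $k^2$,
\[
c=k_1^2-k_2^2,\qquad k^2=k_2^2+c\,\chi_{\Od},
\]
and the symmetric bilinear form
\[
A(u,\varphi)=\int_\D\big(\nabla u\cdot\nabla\varphi-k^2u\varphi\big)-ik_2\int_{\partial\D}u\varphi,
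\qquad u,\varphi\in\HH^1(\D).
\]
Dot products are bilinear, and so is the pairing $\langle\cdot,\cdot\rangle$ between $\HH^{-1/2}(\partial\D)$ and $\HH^{1/2}(\partial\D)$. We write $\|\cdot\|_p$ for the norm of $\LL^p(\D)$, and we set
\[
V_\RR=\HH^1(\D),\qquad V_\DD=\{\varphi\in\HH^1(\D)\;;\ \varphi=0\text{ on }\Gamma_{\rm m}\}.
\]

\paragraph{Setting of the inverse problem.}
An excitation $h\in\HH^{-1/2}(\partial\D)$ produces the field $u_\RR\in\HH^1(\D)$ defined by
\begin{equation}\label{eq:uR}
A(u_\RR,\varphi)=\langle h,\varphi\rangle\qquad\text{for all }\varphi\in V_\RR .
\end{equation}
This is the weak form of the transmission problem
\[
\Delta u_\RR+k^2u_\RR=0\ \text{ in }\D,\qquad
[u_\RR]=[\partial_\nn u_\RR]=0\ \text{ on }\partial\Od,\qquad
\partial_\nn u_\RR-ik_2u_\RR=h\ \text{ on }\partial\D .
\]
The question is whether $(\Od,k_1)$ can be recovered from the \emph{Robin-to-Dirichlet operator}
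\[
\Lambda_{\Od,k_1}:\HH^{-1/2}(\partial\D)\to\HH^{1/2}(\partial\D),\qquad h\mapsto u_\RR|_{\partial\D}.
\]

\section{Main results}\label{sec:main}

We first record the solvability of the forward problem, together with the one estimate that we need.

\begin{proposition}[Well-posedness]\label{prop:wp}
Let $\Od\subset\D$ be measurable, $k_1\in\Kad$ and $V\in\{V_\RR,V_\DD\}$. For every continuous linear form $\ell$ on $V$, there is a unique $w\in V$ such that $A(w,\cdot)=\ell$ on $V$, and $\|w\|_{\HH^1}\le C\|\ell\|$. If $\ell(\varphi)=\int_\D f\varphi$ with $f\in\LL^{6/5}(\D)$, then
\begin{equation}\label{eq:est}
\|w\|_6+\|w\|_{\HH^1}\le C\|f\|_{6/5}.
\end{equation}
The constants are independent of $\Od$ and locally bounded in $k_1$.
\end{proposition}

Our main result is the following.

\begin{theorem}[Identifiability]\label{thm:main}
Let $d\in\{2,3\}$, and let $(\Od_\ra,k_\ra)$ and $(\Od_\rb,k_\rb)$ belong to $\Uad\times\Kad$, with $\Od_\ra\neq\emptyset$ and $k_\ra\ne k_2$. Then
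\[
\Lambda_{\Od_\ra,k_\ra}=\Lambda_{\Od_\rb,k_\rb}\quad\Longrightarrow\quad\Od_\ra=\Od_\rb\ \text{ and }\ k_\ra=k_\rb .
\]
\end{theorem}

\begin{remark}
For $d=3$ this is \cite[Proposition~2.3]{BCGT}. The conditions $\Od_\ra\ne\emptyset$ and $k_\ra\neq k_2$ only say that there is an obstacle. They are tacit in~\cite{BCGT} and cannot be dropped, because all the pairs that violate them give the same coefficient $k^2\equiv k_2^2$. The case $d=2$ is left open in \cite[Remark~2.4]{BCGT}. In view of~\cite{Bukhgeim,BIY} we claim no priority for it, but here it costs nothing more.
\end{remark}

\subsection{Deterministic case}

We turn to the functional minimized in~\cite{BCGT}. Given $h$ and a measurement $u_{\rm obs}\in\HH^{1/2}(\Gamma_{\rm m})$, let $u_\DD\in\HH^1(\D)$ satisfy $u_\DD=u_{\rm obs}$ on $\Gamma_{\rm m}$ and $A(u_\DD,\varphi)=\langle h,\varphi\rangle$ for all $\varphi\in V_\DD$. It exists and is unique by Proposition~\ref{prop:wp}, after subtraction of a lifting of $u_{\rm obs}$. The Kohn--Vogelius functional is
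\[
\K(\Od,k_1)=\frac12\int_\D|\nabla e|^2,\qquad e=u_\DD-u_\RR .
\]
For $*\in\{\DD,\RR\}$, the adjoint state $\rho_*\in V_*$ is defined by
\begin{equation}\label{eq:adj}
A(\rho_*,\varphi)=\int_\D\nabla\overline e\cdot\nabla\varphi\qquad\text{for all }\varphi\in V_* .
\end{equation}
Since $\Delta\overline e=-\overline k^2\overline e$, these are the weak forms of the two adjoint problems of~\cite{BCGT}.

\begin{definition}
For $\theta\in\WW^{1,\infty}(\bR^d;\bR^d)$, let $\Od_\theta=(\Id+\theta)(\Od)$. A real functional $J$ has \emph{gradient density} $p\in\WW^{1,1}(\D)$ at $(\Od,k_1)$ if, as $\theta\to0$ and $\kappa\to0$ in $\bC$,
\[
J(\Od_\theta,k_1+\kappa)=J(\Od,k_1)+\re\Big(c\int_{\partial\Od}p\,(\theta\cdot\nn)+2k_1\kappa\int_\Od p\Big)+o\big(\|\theta\|_{\WW^{1,\infty}}+|\kappa|\big).
\]
\end{definition}

\begin{proposition}[Derivatives with respect to $\Od$ and $k_1$]\label{prop:der}
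At every point of $\Uad\times\Kad$, the functional $\K$ has gradient density $p=u_\DD\rho_\DD-u_\RR\rho_\RR$.
\end{proposition}

Taking $\kappa=0$ or $\theta=0$ gives \cite[Propositions~2.6 and~2.7]{BCGT}, where the complex number $2k_1\int_\Od p$ is denoted by $\partial\K/\partial k_1$.

\subsection{Case with uncertainties}

Suppose now that $(h,u_{\rm obs})=\sum_{m=0}^M(h_m,g_m)Y_m$, where $Y_0=1$ and $Y_1,\dots,Y_M$ are independent real random variables with mean $0$ and variance $1$. An index $m$ marks the fields associated with the data $(h_m,g_m)$. We set
\[
B_{ml}=\re\int_\D\nabla e_m\cdot\nabla\overline{e_l},\qquad p_{ml}=u_{\DD,m}\,\rho_{\DD,l}-u_{\RR,m}\,\rho_{\RR,l}.
\]

\begin{proposition}[Expected value and variance]\label{prop:rand}
We have $\mathbb E(\K)=\frac12\sum_{m=0}^MB_{mm}$, with gradient density $\sum_{m=0}^Mp_{mm}$. If $Y_1,\dots,Y_M$ are Gaussian, then
\[
\mathbb V(\K)=\sum_{m=1}^MB_{0m}^2+\frac12\sum_{m,l=1}^MB_{ml}^2 ,
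\]
with gradient density $2\sum_{m=1}^MB_{0m}(p_{0m}+p_{m0})+2\sum_{m,l=1}^MB_{ml}\,p_{ml}$.
\end{proposition}

\begin{remark}
The first assertion is \cite[Proposition~2.8]{BCGT}. The second corrects \cite[Proposition~2.9]{BCGT}: when all the noise modes vanish, the variance printed there equals $\K^2$ instead of $0$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the well-posedness}\label{sub:wp}

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
The numbers $\im k_1^2$, $\im k_2^2$ and $\re k_2$ are nonzero and have the same sign. With $\alpha=\min_j|\im k_j^2|$ and $\beta=\max_j|k_j|^2$, and since $\im k_2>0$, we get
\[
|\im A(u,\overline u)|\ge\alpha\|u\|_2^2,\qquad \re A(u,\overline u)\ge\|\nabla u\|_2^2-\beta\|u\|_2^2 .
\]
Hence $\|u\|_{\HH^1}^2\le\big(1+\frac{1+\beta}{\alpha}\big)|A(u,\overline u)|$, and the complex Lax--Milgram lemma applies. Estimate~\eqref{eq:est} follows from H\"older's inequality and the embedding $\HH^1(\D)\subset\LL^6(\D)$, valid for $d\le3$.
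\end{proof}

\subsection{Proof of the uniqueness}\label{sub:uniq}

Let $\Phi(r)=e^{ik_2r}/r$ if $d=3$, and $\Phi(r)=\frac{i\pi}2H_0^{(1)}(k_2r)$ if $d=2$. The function $\Phi(|x|)$ is real analytic on $\bR^d\setminus\{0\}$, where it solves $\Delta v+k_2^2v=0$. Moreover,
\begin{equation}\label{eq:Phi}
\Phi'(r)=-r^{1-d}+O(1)\qquad\text{for }0<r\le\operatorname{diam}\D ,
\end{equation}
by the series of the exponential or of the Hankel function \cite[\S10.8]{NIST}. The dipoles with pole $y$ are
\[
v_y^j(x)=\partial_{x_j}\Phi(|x-y|),\qquad 1\le j\le d .
\]

Fix $(\Od,k_1)\in\Uad\times\Kad$. For $v$ continuous on $\Od$, define $Sv\in\HH^1(\D)$ by
\begin{equation}\label{eq:S}
A(Sv,\varphi)=c\int_\Od v\varphi\qquad\text{for all }\varphi\in\HH^1(\D).
\end{equation}
By~\eqref{eq:est}, $Q(v)=c\int_\Od v\,(v+Sv)$ is a continuous quadratic form on $\mathcal C^0(\Od)$. For $y\in\bR^d\setminus\Od$, we set
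\[
I(y)=\sum_{j=1}^dQ(v_y^j),\qquad N(y)=\int_\Od|x-y|^{2-2d}\,\mathrm dx .
\]

\begin{lemma}\label{lem:I}
The function $I$ has the following properties.
\begin{enumerate}
\item[(i)] Outside $\overline\D$, it is determined by $\Lambda_{\Od,k_1}$.
\item[(ii)] It is real analytic on $\bR^d\setminus\Od$.
\item[(iii)] The difference $I-cN$ is bounded on $\D\setminus\Od$, and $N(y)\to+\infty$ as $y$ tends to any point of $\partial\Od$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $y\notin\overline\D$, $v=v_y^j$ and $h=\partial_\nn v-ik_2v$. Neither $v$ nor $h$ depends on $(\Od,k_1)$. Since $v$ is a smooth solution of $\Delta v+k_2^2v=0$ near $\overline\D$, Green's formula gives
\begin{equation}\label{eq:green}
\langle h,\varphi\rangle=A(v,\varphi)+c\int_\Od v\varphi\qquad\text{for all }\varphi\in\HH^1(\D).
\end{equation}
By~\eqref{eq:S}, the right-hand side equals $A(v+Sv,\varphi)$, so $u_\RR=v+Sv$. Now take $\varphi=Sv$ in~\eqref{eq:green}. As $A(v,Sv)=A(Sv,v)=c\int_\Od v^2$, we obtain
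\[
Q(v)=\langle h,Sv\rangle=\langle h,\Lambda_{\Od,k_1}h-v\rangle .
\]

(ii) Let $y_0\notin\Od$. The compact set $\Od-y_0$ avoids the origin. Thus, for $y$ near $y_0$, $v_y^j(x)$ is the sum of a power series in $y-y_0$ that converges normally with respect to $x\in\Od$. In other words, $y\mapsto v_y^j\in\mathcal C^0(\Od)$ is analytic. So is its composition with the continuous quadratic form $Q$.

\smallskip
(iii) Let $y\in\D\setminus\Od$ and $r=|x-y|$. By~\eqref{eq:Phi},
\[
|v_y^j|\le Cr^{1-d},\qquad \sum_j(v_y^j)^2=\Phi'(r)^2=r^{2-2d}+O(r^{1-d}).
\]
Since $\frac65(d-1)<d$, the function $r^{1-d}$ is bounded in $\LL^{6/5}(\Od)$, and so in $\LL^1(\Od)$, uniformly in $y$. Hence $\sum_j\int_\Od(v_y^j)^2=N(y)+O(1)$, while~\eqref{eq:est} gives
\[
\Big|\int_\Od v_y^j\,Sv_y^j\Big|\le\|v_y^j\|_{\LL^{6/5}(\Od)}\,\|Sv_y^j\|_6\le C\|v_y^j\|^2_{\LL^{6/5}(\Od)}=O(1).
\]
This shows that $I-cN$ is bounded. Finally, every $z\in\partial\Od$ is the vertex of an open truncated cone contained in $\Od$. By Fatou's lemma and polar coordinates, there are $\gamma,r_0>0$ such that
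\[
\liminf_{y\to z}N(y)\ge\int_\Od|x-z|^{2-2d}\,\mathrm dx\ge\gamma\int_0^{r_0}r^{1-d}\,\mathrm dr=+\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $k_\rb\ne k_2$. Otherwise, we replace $(\Od_\rb,k_\rb)$ by $(\emptyset,k_\ra)$, which has the same operator, and the argument below yields the contradiction $\Od_\ra=\emptyset$. Note also that $\bR^d\setminus\Od$ is connected for $\Od\in\Uad$. Indeed, if $\Od\ne\emptyset$, each component has a boundary point in $\Od\subset\D$, and therefore meets the connected set $\D\setminus\Od$.

Let $I_\ra$ and $I_\rb$ be the functions associated with the two pairs, and let $G$ be the unbounded component of $\bR^d\setminus(\Od_\ra\cup\Od_\rb)$. By~(i), $I_\ra(y)=I_\rb(y)$ for large $|y|$. By~(ii) and the identity theorem,
\[
I_\ra=I_\rb\quad\text{in }G .
\]
A point $z\in\partial G$ belongs to at least one of the obstacles. If it belonged to only one, then, as $y\to z$ in $G$, one side of this equality would blow up by~(iii) and the other would stay bounded by~(ii). Hence $\partial G\subset\Od_\ra\cap\Od_\rb$. It follows that $G$ is open and closed in each of the connected sets $\bR^d\setminus\Od_\ra$ and $\bR^d\setminus\Od_\rb$. It is thus equal to both, and $\Od_\ra=\Od_\rb$.

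The two pairs now share the same unbounded function $N$, and~(iii) shows that $(k_\ra^2-k_\rb^2)N$ is bounded on $\D\setminus\Od_\ra$. So $k_\ra^2=k_\rb^2$. Both wavenumbers have positive imaginary part, hence $k_\ra=k_\rb$.
\end{proof}

\subsection{Reminder on shape optimization}

The remaining proofs use only the classical Hadamard formula for a fixed integrand (see \cite[Section~5.2]{HP}). We include its proof.

\begin{lemma}\label{lem:had}
Let $\Od\in\Uad$ and $f\in\WW^{1,1}(\D)$. As $\varepsilon=\|\theta\|_{\WW^{1,\infty}}\to0$,
\[
|\Od_\theta\,\triangle\,\Od|=O(\varepsilon),\qquad \int_{\Od_\theta}f=\int_\Od f+\int_{\partial\Od}f\,(\theta\cdot\nn)+o(\varepsilon).
\]
\end{lemma}

\begin{proof}
For small $\varepsilon$, the map $\Id+\theta$ is a bi-Lipschitz bijection of $\bR^d$ and $\Od_\theta\subset\D$. If $x=z+\theta(z)$ lies in $\Od_\theta\triangle\Od$, then exactly one of $x$ and $z$ lies in $\Od$. So $x$ is in the $\varepsilon$-neighborhood of the Lipschitz boundary $\partial\Od$, which has measure $O(\varepsilon)$.

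After multiplication by a cut-off equal to $1$ near $\Od$, we may assume that $f\in\WW^{1,1}(\bR^d)$. The $\LL^1$ norm of $f\circ(\Id+\theta)-f-\theta\cdot\nabla f$ is at most $C\varepsilon\|\nabla f\|_{\LL^1}$, by integration of $\nabla f$ along segments, and it is $O(\varepsilon^2)$ when $f\in\mathcal C_c^\infty$. By density it is $o(\varepsilon)$. Since $\det(\Id+\nabla\theta)=1+\operatorname{div}\theta+O(\varepsilon^2)$, a change of variables gives $\int_{\Od_\theta}f=\int_\Od\big(f+\operatorname{div}(f\theta)\big)+o(\varepsilon)$. The divergence theorem concludes.
\end{proof}

\subsection{Proof for the deterministic case}

We treat a change of shape and a change of wavenumber alike, as a perturbation of $k^2$ in a Lebesgue space. Shipman~\cite{Shipman} takes this point of view with an exponent larger than $2$, which gives H\"older dependence on the boundary. Here~\eqref{eq:est} allows the exponent $3/2$, and this makes the quadratic remainder negligible.

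\begin{proof}[Proof of Proposition~\ref{prop:der}]
A tilde marks the quantities associated with $(\Od_\theta,k_1+\kappa)$. Let $\eta=\|\theta\|_{\WW^{1,\infty}}+|\kappa|$ and
\[
\mu=\tilde k^2-k^2=\tilde c\,\chi_{\Od_\theta}-c\,\chi_\Od,\qquad \tilde c=c+2k_1\kappa+\kappa^2 .
\]
By Lemma~\ref{lem:had}, $\|\mu\|_{3/2}=O(\eta^{2/3})$. For $*\in\{\DD,\RR\}$, the difference $w_*=\tilde u_*-u_*\in V_*$ satisfies
\[
\tilde A(w_*,\varphi)=\int_\D\mu\,u_*\varphi\qquad\text{for all }\varphi\in V_* .
\]
So~\eqref{eq:est} gives $\|w_*\|_6+\|w_*\|_{\HH^1}\le C\|\mu\|_{3/2}\|u_*\|_6=O(\eta^{2/3})$. By~\eqref{eq:adj} and H\"older's inequality,
\[
\int_\D\nabla\overline e\cdot\nabla w_*=A(w_*,\rho_*)=\tilde A(w_*,\rho_*)+\int_\D\mu\,w_*\rho_*=\int_\D\mu\,u_*\rho_*+O(\eta^{4/3}).
\]
Expanding the square in $\tilde\K=\frac12\|\nabla(e+w_\DD-w_\RR)\|_2^2$, we find
\[
\tilde\K-\K=\re\int_\D\mu\,p+O(\eta^{4/3})=\re\Big(\tilde c\int_{\Od_\theta}p-c\int_\Od p\Big)+O(\eta^{4/3}).
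\]
Products of $\HH^1$ functions belong to $\WW^{1,1}$. Lemma~\ref{lem:had} therefore applies to $f=p$, and it gives the announced expansion.
\end{proof}

\subsection{Proof for the case with uncertainties}

\begin{proof}[Proof of Proposition~\ref{prop:rand}]
By linearity, $\K=\frac12\sum_{m,l=0}^MB_{ml}Y_mY_l$, that is,
\[
\K=\frac12\sum_{m=0}^MB_{mm}+\sum_{m=1}^MB_{0m}Y_m+\sum_{1\le m<l\le M}B_{ml}Y_mY_l+\frac12\sum_{m=1}^MB_{mm}(Y_m^2-1).
\]
The variables $Y_m$, $Y_mY_l$ and $Y_m^2-1$ in these sums are centered. In the Gaussian case they are pairwise orthogonal, with variances $1$, $1$ and $2$. This gives $\mathbb E(\K)$ and $\mathbb V(\K)$.

Next, $B_{ml}$ is the value of $\K$ for the data $(h_m+h_l,g_m+g_l)$, minus its values for $(h_m,g_m)$ and for $(h_l,g_l)$. The states and the adjoint states are $\bR$-linear in the data. By Proposition~\ref{prop:der}, $B_{ml}$ thus has gradient density $p_{ml}+p_{lm}$. The two remaining formulas follow by the chain rule.
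\end{proof}

\begin{thebibliography}{99}

\bibitem{BIY}
E.~Bl{\aa}sten, O.~Yu. Imanuvilov, and M.~Yamamoto.
\newblock Stability and uniqueness for a two-dimensional inverse boundary value problem for less regular potentials.
\newblock {\em Inverse Problems and Imaging}, 9(3):709--723, 2015.

\bibitem{BCGT}
T.~Bonnafont, F.~Caubet, N.~Grima, and J.~Tridon.
\newblock Simultaneous reconstruction of an obstacle and its wavenumber for the Helmholtz equation: a robust optimization approach.
\newblock arXiv:2611.21225, 2026.

\bibitem{Bukhgeim}
A.~L. Bukhgeim.
\newblock Recovering a potential from Cauchy data in the two-dimensional case.
\newblock {\em J. Inverse Ill-Posed Probl.}, 16(1):19--33, 2008.

\bibitem{Hahner}
P.~H\"ahner.
\newblock A periodic Faddeev-type solution operator.
\newblock {\em J. Differential Equations}, 128(1):300--308, 1996.

\bibitem{HP}
A.~Henrot and M.~Pierre.
\newblock {\em Shape Variation and Optimization}.
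\newblock European Mathematical Society, Z\"urich, 2018.

\bibitem{Ikehata98}
M.~Ikehata.
\newblock Reconstruction of the shape of the inclusion by boundary measurements.
\newblock {\em Comm. Partial Differential Equations}, 23:1459--1474, 1998.

\bibitem{Ikehata26}
M.~Ikehata.
\newblock Integrating the probe and singular sources methods: IV. IPS function for the Schr\"odinger equation.
\newblock arXiv:2601.14779, 2026.

\bibitem{Isakov}
V.~Isakov.
\newblock On uniqueness of recovery of a discontinuous conductivity coefficient.
\newblock {\em Comm. Pure Appl. Math.}, 41(7):865--877, 1988.

\bibitem{KK}
A.~Kirsch and R.~Kress.
\newblock Uniqueness in inverse obstacle scattering.
\newblock {\em Inverse Problems}, 9(2):285--299, 1993.

\bibitem{LHXZ}
C.~Liu, G.~Hu, J.~Xiang, and J.~Zhang.
\newblock Uniqueness to inverse acoustic and elastic medium scattering problems with hyper-singular source method.
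\newblock arXiv:2404.06821, 2024.

\bibitem{NIST}
F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors.
\newblock {\em NIST Handbook of Mathematical Functions}.
\newblock Cambridge University Press, 2010.

\bibitem{Potthast}
R.~Potthast.
\newblock {\em Point Sources and Multipoles in Inverse Scattering Theory}.
\newblock Chapman \& Hall/CRC, 2001.

\bibitem{Shipman}
S.~P. Shipman.
\newblock Field sensitivity to $L^p$ variations of a scatterer.
\newblock arXiv:0812.2885, 2008.

\bibitem{SU}
J.~Sylvester and G.~Uhlmann.
\newblock A global uniqueness theorem for an inverse boundary value problem.
\newblock {\em Ann. of Math. (2)}, 125(1):153--169, 1987.

\bibitem{YZZ}
J.~Yang, B.~Zhang, and H.~Zhang.
\newblock Uniqueness in inverse acoustic and electromagnetic scattering by penetrable obstacles with embedded objects.
\newblock arXiv:1305.0917, 2013.

\end{thebibliography}

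\end{document}
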